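# Stochastic Optimization with Optimal Gradient Precision: Gaussian Width and Adaptive Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic convex optimization in which each gradient must be compressed to $r$ bits. Mayekar and Tyagi asked how small $r$ can be without slowing convergence over $\ell_p$ spaces. They answered exactly for $p\in\{2,\infty\}$ and left logarithmic gaps elsewhere. We settle this question and extend the answer far beyond $\ell_p$.

On any symmetric convex set of gradients, the best unbiased quantizer with $r$ expected bits has second moment of order $R^2+w^2/r$, where $R$ is the radius and $w$ is the Gaussian width of the set. This law determines the large-horizon minimax rate on every domain whose dual norm has bounded cotype-2 constant. For $\ell_p$ and fixed-length messages, we find that rate up to universal constants for all $p$, $d$ and $r$. With a fixed quantizer, the minimum precision is the Dvoretzky dimension of $\ell_p^d$. For $p\le 2$, adapting the quantizer to the iterate saves a factor of order $\min\{p/(p-1),\log d\}$.

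## 1 Introduction

In distributed and federated training, gradients are computed on one device and used on another, so their precision is a resource. Formally, given a convex domain $\mathcal X\subset\mathbb R^d$, a server must solve
$$\min_{x\in\mathcal X}f(x)\tag{Opt}$$
for an unknown convex $f$. It makes $T$ queries. Each produces a stochastic subgradient in a known set $\mathcal G$, about which the server receives $r$ bits.

Mayekar & Tyagi (2020) asked for the *minimum precision*: the least $r$ that preserves the uncompressed convergence rate. For $\ell_p$ domains with gradients bounded in the dual norm, they proved that it is $\Theta(d)$ at $p=2$ and $\Theta(\log d)$ at $p=\infty$. Geometry therefore changes the answer exponentially. Their bounds do not meet at other exponents, and to our knowledge no parameter was known that predicts the answer for general sets.

Our starting point is the compression method that Ramezani-Kebrya et al. (2023) use for variational inequalities. It rounds randomly and without bias to *tunable levels*, applies a prefix code, and enters the convergence analysis through a variance bound and a code-length bound. We tune the levels to the geometry of $\mathcal G$ and, where it helps, to the current iterate.

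Three questions guide the paper: 1) what is the best trade-off between variance and code length on a given set? 2) can biased or interactive protocols optimize faster than this trade-off suggests? 3) what changes when every message has a hard length limit?

### 1.1 Summary of contributions

- We determine the optimal trade-off between second moment and expected code length on every symmetric convex body, up to universal constants.
- We obtain matching upper and lower convergence bounds for arbitrary such gradient sets and all domains with a cotype-2 dual norm. The lower bound allows biased and adaptive protocols.
- We determine the full fixed-length trade-off for $\ell_p$, which resolves the question of Mayekar and Tyagi. For $p=1$, fixed quantizers need $\Theta(d)$ bits and adaptive ones need $\Theta(d/\log d)$.

### 1.2 Related work

Unbiased rounding followed by coding was analyzed by Alistarh et al. (2017), and with adaptive levels by Faghri et al. (2020) and Ramezani-Kebrya et al. (2023). Wang et al. (2018) and Gandikota et al. (2021) quantize by sampling from a decomposition into atoms. Optimal compression on the Euclidean ball is studied by Albasyoni et al. (2020) and Zhu et al. (2023). Kim (2026) and Jiang et al. (2026) treat bit-constrained optimization with Gaussian gradients.

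The closest work is Mayekar & Tyagi (2020). For $2<p<\infty$ it places the minimum precision between the orders $\max\{d^{2/p},\log d\}$ and $d^{2/p}\log(1+d^{1-2/p})$. For $p<2$ it gives $d$ up to logarithmic factors. Acharya et al. (2021) extend the lower bounds to adaptively chosen quantizers, and exhibit a specially structured problem on which adaptivity helps. We close the gaps in both models and show that adaptivity already helps on the standard $\ell_1$ class. Appendix B credits the tools used in the proofs.

## 2 Problem setup

Let $z\sim N(0,I_d)$. For a compact set $K$, write
$$h_K(v)=\max_{x\in K}\langle x,v\rangle,\qquad R(K)=\max_{x\in K}\|x\|,\qquad w(K)=\mathbb E\,h_K(z).$$
A *body* is a compact convex set with nonempty interior that is symmetric about $0$. The gradient set $\mathcal G$ is always a body. Further notation is in Appendix A.

**Assumption 1 (Oracle).** At the query $x_t\in\mathcal X$, the oracle returns $g_t\in\mathcal G$ whose conditional mean given the past is a subgradient of $f$ at $x_t$.

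**Definition 1 (Protocols).** All parties share a random seed $\omega$. In round $t$, a worker sends a binary string $M_t$ determined by $g_t$, $\omega$ and $M_{<t}$. The queries and the output $\hat x\in\mathcal X$ are determined by $\omega$ and the messages received. The protocol is *nonadaptive* if $M_t$ depends only on $g_t$ and $\omega$. We consider two constraints, for an integer $r\ge1$.

- *Average budget:* given $\omega$ and $M_{<t}$, the possible messages form a prefix-free set, and $\mathbb E\sum_t|M_t|\le rT$ for every oracle.
- *Fixed budget:* $M_t\in\{0,1\}^r$.

As in Mayekar & Tyagi (2020) and Acharya et al. (2021), workers do not retain earlier raw gradients. The error of a protocol is the supremum of $\mathbb E f(\hat x)-\min_{\mathcal X}f$ over convex $f$ and oracles satisfying Assumption 1.

Let $\mathrm{Err}_T(\mathcal X,\mathcal G,r)$ be the infimum of the error under the average budget. For the $\ell_p$ problem, take $\mathcal G=B_q$ with $1/p+1/q=1$ and impose the fixed budget. Let $E_T^{\rm ad}(p,r)$ and $E_T^{\rm na}(p,r)$ be the optimal errors of general and of nonadaptive protocols, in the worst case over compact convex $\mathcal X\subseteq B_p$.

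One of our lower bounds uses the following condition.

**Assumption 2 (Cotype 2).** The domain $\mathcal X$ is a body, and for all finite families $(v_i)$ and independent standard normals $(z_i)$,
$$\Big(\sum_i h_{\mathcal X}(v_i)^2\Big)^{1/2}\le c_{\mathcal X}\,\mathbb E\,h_{\mathcal X}\Big(\sum_i z_iv_i\Big).$$

A universal $c_{\mathcal X}$ works for ellipsoids, and for $\ell_p$ and Schatten-$p$ balls with $2\le p\le\infty$ (Tomczak-Jaegermann, 1974).

We also use the convex hull form of the majorizing measure theorem.

**Proposition 1 (Talagrand, 1987; 2014, Chapter 2).** There is a universal $C_0$ such that every body $\mathcal G$ admits vectors $a_1,a_2,\dots$ with
$$\|a_n\|\le C_0\,w(\mathcal G)/\sqrt{\log_2(n+1)}$$
for which every $g\in\mathcal G$ can be written $g=\sum_n\alpha_na_n$ with $\alpha_n\ge0$ and $\sum_n\alpha_n\le1$.

## 3 Quantized mirror descent

### 3.1 System model and proposed algorithm

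A *quantizer* $Q$ is an encoder followed by a decoder, both with access to shared randomness. It is *unbiased* on $\mathcal G$ if $\mathbb EQ(g)=g$ for all $g\in\mathcal G$. All our upper bounds use the following method, with fresh randomness in each round.

> **Algorithm 1.** Input: a regularizer $\psi$ with Bregman divergence $D_\psi$, and a step-size $\gamma$.
> 1. Set $x_1=\arg\min_{\mathcal X}\psi$.
> 2. For $t=1,\dots,T$: the worker encodes $g_t$, and the server decodes $\hat g_t=Q_t(g_t)$ and sets $x_{t+1}=\arg\min_{x\in\mathcal X}\{\gamma\langle\hat g_t,x\rangle+D_\psi(x,x_t)\}$.
> 3. Return the average of $x_1,\dots,x_T$.

With $\psi=\|\cdot\|^2/2$ this is projected SGD. If $Q$ is unbiased and $\mathbb E\|Q(g)\|^2\le V$ on $\mathcal G$, the standard analysis gives, for every $T$ and a suitable $\gamma$,
$$\text{error}\le 2R(\mathcal X)\sqrt{V/T}.\tag{3.1}$$

### 3.2 Encoding

Our first quantizer rounds the coefficients from Proposition 1. The spacing of the levels of each coefficient is proportional to the length of its codeword.

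**Definition 2 (Dictionary quantizer).** Let $\ell_n\le3\log_2(n+1)$ be the length of the Elias gamma codeword of $n+1$, and set $\delta_n=\ell_n/r$. Given $g=\sum_n\alpha_na_n$, round each $\alpha_n/\delta_n$ independently and without bias to an adjacent integer $K_n$. Send $K_n$ copies of the codeword of $n+1$ for each $n$, and end with the one-bit codeword of $1$. The decoder returns $\sum_n\delta_nK_na_n$.

The other two quantizers have fixed length.

**Definition 3 (List quantizer).** Fix an integer $D$ and countably many vectors $v_j$ with weights $\lambda_j>0$ such that $\sum_j\lambda_j\le D$. The input is $g=\sum_j\alpha_jv_j$, with $\alpha_j\in[0,1]$ and $s:=\sum_j\alpha_j\lambda_j\le1$.

Draw a shared list of $D$ independent entries, each equal to $j$ with probability $\lambda_j/D$ and blank otherwise. The encoder independently marks each entry $j$ with probability $\alpha_j$. If some entry is marked, it sends the first marked position with probability $1/(2\beta)$, where $\beta=(1-(1-s/D)^D)/s$. In all other cases it sends $0$. The decoder returns $2v_j/\lambda_j$ for the indicated entry $j$, or $0$.

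**Definition 4 (Sign quantizer).** For $\|u\|\le1$, draw a shared $\zeta$ uniformly from the sphere of radius $\sqrt d$. Send $b\in\{\pm1\}$ with mean $\|u\|\operatorname{sgn}\langle u,\zeta\rangle$, and decode $b\zeta/\mathbb E|\zeta_1|$. Let $S_r(u)$ be the average of $r$ independent copies.

### 3.3 Adaptive quantization

For $p\le2$ we give finer resolution to the coordinates on which the iterate $x$ is large. With $y_i=|x_i|+d^{-1/p}$, define
$$Q_x(g)=\Lambda^{-1}S_r(\Lambda g),\qquad \Lambda=\operatorname{diag}\big(y_i^{1-p/2}\big)/\sqrt2.\tag{3.2}$$

## 4 Theoretical guarantees

We begin with compression of a single vector. All proofs are in the appendix. Let $V(\mathcal G,r)$ be the infimum of $\sup_{g\in\mathcal G}\mathbb E\|Q(g)\|^2$ over unbiased prefix-free quantizers with expected length at most $r$ on every input.

**Theorem 1 (Variance and code-length bound).** For every body $\mathcal G$ and every $r\ge1$,
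$$V(\mathcal G,r)\asymp R(\mathcal G)^2+\frac{w(\mathcal G)^2}{r}.$$

For the Euclidean ball this is the known order $1+d/r$. A hard length limit can cost more. From now on, in statements about $\ell_p$, let $d\ge4$, $\kappa_s=\min\{s,\ln d\}$, and
$$F(p,r)=1+\frac{\kappa_p\,d^{2/p}}{r}+\frac{d}{r+(1-2/p)2^r}.$$

**Theorem 2 (Fixed-length variance bound).** For $2\le p\le\infty$, there is an explicit unbiased $r$-bit quantizer on $B_q$ with $\mathbb E\|Q(g)\|^2\lesssim F(p,r)$.

We now turn to convergence. For a body $\mathcal X$, let
$$\mathcal H=\{H=H^\top:\ v^\top Hv\ge h_{\mathcal X}(v)^2\text{ for all }v\}.$$
Equivalently, $H\succ0$ and $\mathcal X\subseteq H^{1/2}B_2$. Define
$$\rho=\min_{H\in\mathcal H}R(H^{1/2}\mathcal G),\qquad \Gamma=\min_{H\in\mathcal H}w(H^{1/2}\mathcal G).$$
Both minima exist because $\mathcal H$ is closed and $\mathcal G$ has nonempty interior.

**Theorem 3 (Convergence under an average budget).** Under Assumptions 1 and 2,
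$$\frac1{c_{\mathcal X}^2}\cdot\frac{\rho+\Gamma/\sqrt r}{\sqrt T}\ \lesssim\ \mathrm{Err}_T(\mathcal X,\mathcal G,r)\ \lesssim\ \frac{\rho+\Gamma/\sqrt r}{\sqrt T}.$$
The upper bound holds for every $T$ and is attained nonadaptively. The lower bound holds for $T\ge T_0(\mathcal X,\mathcal G,r)$.

If a compact group of orthogonal maps acts irreducibly and preserves both sets, then $\rho=R(\mathcal X)R(\mathcal G)$ and $\Gamma=R(\mathcal X)w(\mathcal G)$.

For bounded $c_{\mathcal X}$, the minimum average precision is thus of order $(\Gamma/\rho)^2$. In the symmetric case it equals $(w(\mathcal G)/R(\mathcal G))^2$, which is the *Dvoretzky dimension* of the norm $h_{\mathcal G}$.

For example, $n\times n$ matrices in the Schatten-$p$ geometry with $p\ge2$ need $\Theta(n^{1+2/p})$ bits per gradient. In the operator-norm geometry this is $\Theta(n)$ bits for $n^2$ entries.

**Theorem 4 (Convergence under a fixed budget).** The following hold for $T\ge T_0(p,d,r)$.

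1. If $2\le p\le\infty$, then
$$E^{\rm ad}_T(p,r)\asymp E^{\rm na}_T(p,r)\asymp d^{1/2-1/p}\sqrt{F(p,r)/T}.$$
2. If $1\le p\le2$, then
$$E^{\rm ad}_T(p,r)\asymp\sqrt{\frac{\kappa_q+d/r}{T}},\qquad E^{\rm na}_T(p,r)\asymp\sqrt{\frac{\kappa_q(1+d/r)}{T}}.$$

By (3.1), part 1 also shows that Theorem 2 is optimal.

**Corollary 1 (Minimum precision).** Fix a sufficiently large universal constant $K$. The least fixed budget whose error is at most $K$ times the uncompressed error, for all large $T$, has the following order.

| | Nonadaptive | Adaptive |
|---|---|---|
| $1\le p\le2$ | $d$ | $d/\min\{q,\ln d\}$ |
| $2\le p\le\infty$ | $\min\{p,\ln d\}\,d^{2/p}$ | $\min\{p,\ln d\}\,d^{2/p}$ |

The nonadaptive column is the Dvoretzky dimension of $\ell_p^d$ for every $p$. Neither of the earlier bounds for $p>2$ is tight: at $p=\sqrt{\ln d}$, the answer differs from each by a factor of order $\sqrt{\ln d}$.

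## 5 Conclusions

With suitably chosen levels, unbiased rounding and prefix coding are optimal on every symmetric convex gradient set, and their cost is the squared Gaussian width. Together with the fixed-length constructions, this determines the minimum gradient precision for all $\ell_p$ geometries.

Our matching bounds concern large horizons, and we have not optimized $T_0$. The general dictionary quantizer comes with no running-time guarantee. Short horizons, arbitrary domains without bounded cotype, and hard length limits on arbitrary gradient sets remain open.

## A Appendix

**Notation.** The norm $\|\cdot\|$ is Euclidean, $B_p$ is the unit ball of $\ell_p^d$, and $C^+$ is the pseudoinverse of $C$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. Constants in $O(\cdot)$ may depend on the sets and on $r$, but not on $T$ or the protocol. We use the standard estimates $w(B_q)=\mathbb E\|z\|_p\asymp\sqrt{\kappa_p}\,d^{1/p}$ for $p\ge2$, and $w(B_q)\asymp d^{1/p}$ for $p\le2$.

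**Content of the appendix.** Appendix B discusses the origin of the tools. Appendices C–F prove Theorems 1–4 in order.

## B Further related work

Chu & Raginsky (2023) interpret majorizing measures through variable-length codes. The list quantizer is a form of rejection sampling with shared randomness (Harsha et al., 2010). The sign quantizer is a one-bit version of the hemisphere mechanism of Duchi et al. (2018). Adding a logarithmic barrier to a regularizer is a technique from bandit learning (Bubeck et al., 2018).

Lower bounds through the Fisher information of messages, including the estimate in Lemma 1, follow Barnes et al. (2020). The variation of the width in Appendix E is in the spirit of Giannopoulos & Milman (2000), and Lemma 5 is a standard factorization argument (Pisier, 1986). The uncompressed $\ell_p$ rates are known; see Levy & Duchi (2019), who also prove that preconditioned SGD is optimal on quadratically convex domains.

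## C Proof of Theorem 1 (variance and code-length bound)

**Upper bound.** In Definition 2, $\mathbb E\,\delta_nK_n=\alpha_n$, so the quantizer is unbiased. Its expected length is
$$1+\sum_n\ell_n\alpha_n/\delta_n\le r+1.$$
In particular, the message is almost surely finite. Unbiased rounding gives $\operatorname{Var}(\delta_nK_n)\le\delta_n\alpha_n$. By independence and Proposition 1,
$$\mathbb E\|Q(g)-g\|^2\le\sum_n\alpha_n\frac{\ell_n}{r}\|a_n\|^2\le\frac{3C_0^2\,w(\mathcal G)^2}{r}.$$
Now use a shared fair coin either to send nothing and output $0$, or to run this quantizer and double its output. The expected length becomes at most $(r+1)/2\le r$, and the second moment doubles.

**Lower bound.** We use the following estimate.

**Lemma 1.** If $M$ is jointly distributed with $z$ and takes values in a prefix-free set, then $\mathbb E\|\mathbb E[z\mid M]\|^2\le2\,\mathbb E|M|$.

*Proof.* Let $E$ be an event of probability $a>0$, and put $v=\mathbb E[z\mid E]$. Jensen's inequality gives
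$$e^{\|v\|^2}\le\mathbb E[e^{\langle v,z\rangle}\mid E]\le e^{\|v\|^2/2}/a,$$
so $\|v\|^2\le2\ln(1/a)$. Average over the values of $M$. The entropy of $M$ is at most $\mathbb E|M|$ by Kraft's inequality. ∎

The gradient $\nabla h_{\mathcal G}(z)$ exists almost surely and maximizes $\langle\cdot,z\rangle$ over $\mathcal G$. Feed it to an admissible quantizer with second moment at most $V$, and call the output $Q$. Since $Q$ is unbiased and is a function of $(\omega,M)$,
$$w(\mathcal G)=\mathbb E\langle Q,z\rangle=\mathbb E\big\langle Q,\mathbb E[z\mid\omega,M]\big\rangle\le\sqrt{2rV}.$$
The last step uses Cauchy–Schwarz and Lemma 1 given $\omega$. Also $V\ge R(\mathcal G)^2$ by Jensen's inequality. ∎

## D Proof of Theorem 2 (fixed-length variance bound)

**Lemma 2.** The list quantizer uses $D+1$ messages, is unbiased, and has second moment $2\sum_j\alpha_j\|v_j\|^2/\lambda_j$.

*Proof.* The case $s=0$ is trivial. Otherwise $\beta\ge(1-e^{-s})/s\ge1/2$, so the encoder is well defined. The first marked entry exists and equals $j$ with probability $\beta\alpha_j\lambda_j$. Hence $2v_j/\lambda_j$ is output with probability $\alpha_j\lambda_j/2$. ∎

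**Lemma 3.** The quantizer $S_r$ is unbiased and bounded, and $\mathbb E\,S_r(u)_i^2\le u_i^2+\pi/(2r)$.

*Proof.* Unbiasedness follows from rotation invariance. We have $\sqrt{2/\pi}=\mathbb E|z_1|=\mathbb E|\zeta_1|\,\mathbb E\|z\|/\sqrt d\le\mathbb E|\zeta_1|$. So each coordinate of one copy has second moment at most $\pi/2$. Averaging divides the variance by $r$. ∎

Let $\eta=1-2/p$. Since $B_q\subseteq B_2$, Lemma 3 gives second moment $\lesssim1+d/r$. It therefore suffices, for $p>2$, to construct another quantizer with second moment
$$\lesssim1+\kappa_pd^{2/p}/r+d/(\eta2^r),\tag{D.1}$$
and to use the better of the two.

**Splitting by magnitude.** Set
$$m=\min\{\lceil p\rceil,\lceil\log_2d\rceil\}\asymp\kappa_p,\qquad t_b=(2^{bm}/d)^{1/q},\qquad N_b=2^{-b}d^{1/p}.$$
Every $g\in B_q$ has $\|g\|_1\le N_0$. For $b\ge1$, its entries of magnitude above $t_b$ have total magnitude at most $N_b$. Indeed, if $m\ge p$, that total is at most $t_b^{1-q}=d^{1/p}2^{-bm/p}$. Otherwise $t_b\ge1$ and there are no such entries.

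Band $1$ consists of the entries of magnitude at most $t_1$. Band $b\ge2$ consists of those with magnitude in $(t_{b-1},t_b]$. Let $n$ be the largest integer with $6m2^n\le r$ if $r\ge12m$, and let $n=0$ otherwise. In both cases $2^{-n}\le12m/r$.

**Bands $1,\dots,n$.** For band $b$, apply Lemma 2 to the $2d$ vectors $\pm t_be_i$, with coefficients $|g_i|/t_b$ on the matching signs and common weight $t_b/N_{b-1}$. The band has $\ell_1$ norm at most $N_{b-1}$, so $s\le1$ and the second moment is at most $2N_{b-1}^2$. The weights sum to $2^{bm/q+b}\le2^{2bm}$, so $3bm$ bits suffice.

Average $2^{n-b}$ independent copies for band $b$, and add the results over $b\le n$. The total length is $\sum_b3bm2^{n-b}\le6m2^n\le r$ when $n\geq1$, and zero when $n=0$. The second moment is at most
$$\|g\|^2+\sum_{b=1}^n2N_{b-1}^2\,2^{b-n}\le1+8d^{2/p}2^{-n}.$$

**The remaining entries.** They form a vector $u$ with $\|u\|_q\le1$ and $\|u\|_1\le N_n$. Put $D=2^r-1$ and $\nu=(2-q)D/(4d)$. Use the vectors $\pm2^{-j}e_i$ for $j\ge0$, with weights
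$$\lambda_j=\min\{2^{-j}/N_n,\ \nu\,2^{-j(2-q)}\}.$$
The weights sum to at most $2d\nu/(1-2^{-(2-q)})\le D$.

Represent each nonzero $u_i$ at the level $j=j(i)$ with $2^{-j-1}<|u_i|\le2^{-j}$, using the coefficient $2^j|u_i|$. Then $s\le\|u\|_1/N_n\le1$. By Lemma 2, the second moment is
$$2\sum_i\frac{|u_i|2^{-j(i)}}{\lambda_{j(i)}}\le2N_n^2+\frac2\nu\sum_i|u_i|\,(2|u_i|)^{q-1}\le2d^{2/p}4^{-n}+\frac4\nu.$$
Since $2-q\ge\eta$, we have $4/\nu\le32d/(\eta2^r)$.

Finally, a shared fair coin chooses which of the two parts to send, and the decoder doubles the result. This uses $r$ bits, is unbiased, and satisfies (D.1). ∎

## E Proof of Theorem 3 (convergence under an average budget)

For $H\in\mathcal H$, the substitution $x=H^{1/2}x'$ replaces $(\mathcal X,\mathcal G)$ by $(H^{-1/2}\mathcal X,H^{1/2}\mathcal G)$. The new domain lies in $B_2$. The error, $\rho$, $\Gamma$ and $c_{\mathcal X}$ are unchanged.

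### E.1 Upper bound

Let $H_1$ and $H_2$ attain $\rho$ and $\Gamma$, and set $H=2(H_1^{-1}+H_2^{-1})^{-1}$. Then $x^\top H^{-1}x\le1$ on $\mathcal X$, so $H\in\mathcal H$. Moreover $H\preceq2H_1$ and $H\preceq2H_2$.

Both $R(H^{1/2}\mathcal G)$ and $w(H^{1/2}\mathcal G)$ are monotone in $H$, the latter by Jensen's inequality. They are therefore at most $\sqrt2\rho$ and $\sqrt2\Gamma$. Apply Theorem 1 and (3.1) after the substitution.

### E.2 A template for lower bounds

Let $A$ be a random matrix with finitely many values, and let $z$ be an independent standard Gaussian vector of matching dimension. Let $\xi(A,\cdot)$ be almost everywhere odd, with values in $\mathcal G$. For $\theta\in\mathbb R^d$, consider the oracle that ignores the query and returns independent copies of
$$\xi(A,A\theta+z).$$
Its mean $\mu(\theta)$ defines the objective $f(x)=\langle\mu(\theta),x\rangle$. Gaussian smoothing gives $\mu$ bounded second derivatives, and $\mu(0)=0$. Hence $\mu(\theta)=J\theta+O(\|\theta\|^2)$ for a matrix $J$, which is symmetric in all our applications.

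Given a protocol and a prior on $\theta$, define
$$s_t=\mathbb E[A_t^\top z_t\mid\theta,\omega,M_{\le t}],\qquad\mathcal I=\frac1T\sum_t\mathbb E\,s_ts_t^\top.$$

**Lemma 4 (Template inequality).** Let $\Sigma\succeq0$, $H\in\mathcal H$ and $a=\mathbb E\,h_{\mathcal X}(J\Sigma^{1/2}z)$. Suppose that a protocol satisfies $\operatorname{tr}(HJ\Sigma\,\mathcal I\,\Sigma J)\le b^2$ for every prior, where $b>0$. Then its error is at least
$$\frac{a^2}{4b\sqrt T}-O(1/T).$$

*Proof.* Take $\theta\sim N(0,\tau\Sigma/T)$ and fix $\omega$. Given $M_{<t}$, differentiating the Gaussian density shows that the $\theta$-gradient of the log-probability of $M_t$ is $s_t$. The score of the transcript is therefore $\sum_ts_t$. Given $\theta$, its terms are martingale differences.

The probability of each transcript is a smooth function of $\theta$ with bounded gradient. Gaussian integration by parts gives
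$$\hat\theta:=\mathbb E[\theta\mid\omega,M_{\le T}]=\frac{\tau\Sigma}T\,\mathbb E\Big[\sum_ts_t\ \Big|\ \omega,M_{\le T}\Big].$$
By Jensen's inequality, $\mathbb E\,\hat\theta\hat\theta^\top\preceq\tau^2\Sigma\,\mathcal I\,\Sigma/T$.

The excess risk is $h_{\mathcal X}(\mu)+\langle\mu,\hat x\rangle$, and $\hat x$ is determined by $(\omega,M_{\le T})$. Its expectation is thus at least
$$\mathbb E\,h_{\mathcal X}(J\theta)-\mathbb E\,h_{\mathcal X}(J\hat\theta)-O(1/T)\ \ge\ \frac{a\sqrt\tau-b\tau}{\sqrt T}-O(1/T),$$
where we used $h_{\mathcal X}(v)^2\le v^\top Hv$. Choose $\sqrt\tau=a/(2b)$. ∎

**Lemma 5.** Under Assumption 2, if $C\succeq0$ and $\operatorname{tr}(HC)\ge\sigma^2$ for all $H\in\mathcal H$, then $\mathbb E\,h_{\mathcal X}(C^{1/2}z)\ge\sigma/c_{\mathcal X}$.

*Proof.* By adding $\epsilon I$ and letting $\epsilon\to0$, we may assume $C\succ0$. On positive semidefinite matrices define
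$$\Phi(C')=\sup\Big\{\sum_ih_{\mathcal X}(v_i)^2:\ \sum_iv_iv_i^\top=C'\Big\}.$$
This function is finite, positively homogeneous and superadditive, hence concave. A supergradient $H$ at $C$ satisfies $\Phi(C')\le\operatorname{tr}(HC')$, with equality at $C$. Taking $C'=vv^\top$ shows that $H\in\mathcal H$, so $\Phi(C)\ge\sigma^2$. For every decomposition of $C$, the vector $\sum_iz_iv_i$ has law $N(0,C)$. Apply Assumption 2. ∎

### E.3 Lower bound

**The width term.** Change coordinates so that $H=I$ attains $\Gamma$. Take $A=I$ and $\xi=\nabla h_{\mathcal G}$. Then $J=\mathbb E[\nabla h_{\mathcal G}(z)z^\top]$ is the Hessian at $0$ of the convex function $\theta\mapsto\mathbb E\,h_{\mathcal G}(\theta+z)$. So $J\succeq0$, and $\operatorname{tr}J=w(\mathcal G)=\Gamma$.

For $H\in\mathcal H$ and $s\in[0,1]$, the matrix $H_s=I+s(H-I)$ lies in $\mathcal H$. Optimality of $I$ and dominated convergence give
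$$0\le\frac{d}{ds}\Big|_{s=0}\mathbb E\,h_{\mathcal G}(H_s^{1/2}z)=\tfrac12\operatorname{tr}\big((H-I)J\big).$$
Thus $\operatorname{tr}(HJ)\ge\Gamma$ throughout $\mathcal H$.

Apply Lemma 4 with $\Sigma=J^+$ and $H=I$. Lemma 5 gives $a^2\ge\Gamma/c_{\mathcal X}^2$. Lemma 1, applied given $(\theta,\omega,M_{<t})$, gives $\operatorname{tr}\mathcal I\le2r$. Since $J\Sigma$ is an orthogonal projection, we can take $b^2=2r$. For large $T$, the error is $\gtrsim\Gamma/(c_{\mathcal X}^2\sqrt{rT})$.

**The radius term.** Apply the minimax theorem to $\operatorname{tr}(HC)$ on $\mathcal H\times\operatorname{conv}\{gg^\top:g\in\mathcal G\}$, whose second factor is compact. It yields a finitely supported random $v\in\mathcal G$ such that $C=\mathbb E\,vv^\top$ satisfies $\operatorname{tr}(HC)\ge\rho^2$ throughout $\mathcal H$.

Take $A=v^\top$, and let the oracle return $v\operatorname{sgn}(\langle v,\theta\rangle+z)$ with $z$ scalar. Then $J=\sqrt{2/\pi}\,C$, and $\mathcal I\preceq C$ by Jensen's inequality, regardless of the budget.

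Choose $\Sigma=(\pi/2)C^+$ and let $H$ attain $\rho$. Lemma 5 gives $a\ge\rho/c_{\mathcal X}$, and we can take $b^2=(\pi/2)\rho^2$. For large $T$, the error is $\gtrsim\rho/(c_{\mathcal X}^2\sqrt T)$. The larger of the two lower bounds gives the claim.

### E.4 The symmetric case

By irreducibility, every symmetric matrix that commutes with the group is scalar. Let $H\in\mathcal H$. Averaging $x^\top H^{-1}x\le1$ over the orbit of a longest $x\in\mathcal X$ gives $\operatorname{tr}(H^{-1})/d\le R(\mathcal X)^{-2}$. By the power mean inequality,
$$\operatorname{tr}(H)/d\ge R(\mathcal X)^2,\qquad\operatorname{tr}(H^{1/2})/d\ge R(\mathcal X).$$
Averaging over the orbit of a longest $g\in\mathcal G$ now gives $R(H^{1/2}\mathcal G)\ge R(\mathcal X)R(\mathcal G)$. Also $\mathbb E[\nabla h_{\mathcal G}(z)z^\top]=(w(\mathcal G)/d)I$, so
$$w(H^{1/2}\mathcal G)\ge\mathbb E\langle H^{1/2}\nabla h_{\mathcal G}(z),z\rangle\ge R(\mathcal X)w(\mathcal G).$$
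The matrix $H=R(\mathcal X)^2I$ attains both bounds. ∎

## F Proof of Theorem 4 (convergence under a fixed budget)

A fixed budget is a special case of an average budget. Theorem 3 applies to the cube $\mathcal X=d^{-1/p}B_\infty\subseteq B_p$ with the group of signed permutations. For every $p$ and large $T$, it gives
$$E_T^{\rm ad}(p,r)\gtrsim d^{1/2-1/p}\,\frac{R(B_q)+w(B_q)/\sqrt r}{\sqrt T}.\tag{F.1}$$

### F.1 The case $p\ge2$

The upper bound follows from Theorem 2 and (3.1). Inequality (F.1) gives the lower bounds corresponding to the first two terms of $F(p,r)$.

Let $\eta=1-2/p$. If $\eta<1/\log_2d$, then $d^{2/p}\ge d/2$ and the third term is dominated by the second. Assume instead that $\eta\ge1/\log_2d$, and set $L=\lceil1/\eta\rceil$.

**An oracle with $L$ scales.** Draw $k$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$, so that $k\le d$. Let $U\subseteq[d]$ contain each coordinate independently with probability $k/d$. Take $A=\operatorname{diag}(1_U)/\sqrt k$. The oracle returns $\operatorname{sgn}(A\theta+z)/|U|^{1/q}$ on $U$ and zero elsewhere.

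A median of $|U|$ given $k$ is $k$, and $k^{1/p-1/2}=k^{-\eta/2}\ge2^{-1/2}$. Hence $J=jI$ with
$$j=\frac{\sqrt{2/\pi}}d\,\mathbb E\Big[\frac{|U|^{1/p}}{\sqrt k}1_{U\ne\emptyset}\Big]\gtrsim\frac1d.$$

**Information in one message.** We claim that every event $E$ of probability $\alpha>0$ satisfies
$$\|\mathbb E[A^\top z\,1_E]\|\le\alpha\sqrt{2\ln(2/\alpha)/d}+6\sqrt{\alpha/(Ld)}.\tag{F.2}$$
Fix a unit vector $v$ and ignore its zero coordinates. Put $k_i=L\alpha d\,v_i^2$. Call $i$ *heavy* if $k<k_i$, and *light* otherwise. Split $\langle v,A^\top z\rangle=Y_{\rm h}+Y_{\rm l}$ accordingly. Summing a geometric series over the dyadic values of $k$,
$$\mathbb E|Y_{\rm h}|\le\frac1{Ld}\sum_i|v_i|\sum_{k<k_i}\sqrt k\le4\sqrt{\frac\alpha{Ld}}.$$

Write $Y_{\rm l}=\sigma z_0$, where $\sigma^2=\sum_{\text{light }i\in U}v_i^2/k$ and $z_0$ is a standard normal independent of $(k,U)$. We have $\mathbb E[\sigma^2\mid k]\le1/d$. The fluctuation $\Delta=\sigma^2-\mathbb E[\sigma^2\mid k]$ satisfies
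$$\mathbb E\Delta^2\le\frac1{Ld}\sum_iv_i^4\sum_{k\ge k_i}\frac1k\le\frac2{L^2\alpha d^2}.$$
Now $|Y_{\rm l}|\le|z_0|/\sqrt d+|z_0||\Delta|^{1/2}$. The argument of Lemma 1, with $\mathbb Ee^{\lambda|z_0|}\le2e^{\lambda^2/2}$, gives $\mathbb E[|z_0|1_E]\le\alpha\sqrt{2\ln(2/\alpha)}$. Hölder's inequality gives
$$\mathbb E\big[|z_0||\Delta|^{1/2}1_E\big]\le\alpha^{3/4}(3\,\mathbb E\Delta^2)^{1/4}\le2\sqrt{\alpha/(Ld)}.$$
These three estimates prove (F.2).

Given $(\theta,\omega,M_{<t})$, the message $M_t$ defines at most $2^r$ events. Square (F.2), divide by $\alpha$, and sum over these events. This yields
$$\operatorname{tr}\mathcal I\lesssim(r+2^r/L)/d\le(r+\eta2^r)/d.$$

Apply Lemma 4 on the domain $d^{-1/2}B_\infty$ with $H=I$ and $\Sigma=I/j$. Here $a^2=2jd/\pi\gtrsim1$ and $b^2\lesssim(r+\eta2^r)/d$. Rescaling the domain by $d^{1/2-1/p}$ gives the lower bound corresponding to the third term.

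### F.2 Upper bounds for $p\le2$

We may assume $q\le q':=\max\{2,\ln d\}$, so that $q\asymp\kappa_q$. Otherwise we use $B_q\subseteq eB_{q'}$ and $B_p\subseteq B_{p'}$, where $p'$ is conjugate to $q'$.

**Descent in local norms.** Let $\psi(x)=\sum_i\phi(x_i)$, where $\phi(0)=\phi'(0)=0$ and $\phi''$ is continuous and positive. The optimality condition of the update gives, for $x\in\mathcal X$,
$$\gamma\langle\hat g_t,x_t-x\rangle\le D_\psi(x,x_t)-D_\psi(x,x_{t+1})+\gamma\langle\hat g_t,x_t-x_{t+1}\rangle-D_\psi(x_{t+1},x_t).$$
Our quantizers have bounded outputs, so $\|x_{t+1}-x_t\|=O(\gamma)$. For small $\gamma$, uniform continuity of $\phi''$ on $[-1,1]$ gives
$$D_\psi(x_{t+1},x_t)\ge\tfrac14\sum_i\phi''(x_{t,i})(x_{t+1,i}-x_{t,i})^2.$$
The last two terms of the first inequality then total at most $\gamma^2\sum_i\hat g_{t,i}^2/\phi''(x_{t,i})$.

Suppose that $\psi\le\Psi$ on $B_p$ and $\mathbb E\sum_i\hat g_{t,i}^2/\phi''(x_{t,i})\le V$. Telescoping with $\gamma=\sqrt{\Psi/(VT)}$ gives error at most $2\sqrt{\Psi V/T}$ for large $T$.

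Write $c=d^{-1/p}$ and $y_i=|x_i|+c$, so that $\|y\|_p\le2$. Hölder's inequality gives
$$\sum_ig_i^2y_i^{2-p}\le\|g\|_q^2\,\|y\|_p^{2-p}\le2\|g\|_q^2.\tag{F.3}$$

**Adaptive quantizer.** By (F.3), $\|\Lambda g\|\le1$ in (3.2). Lemma 3 gives $\mathbb E\hat g_i^2\le g_i^2+\pi y_i^{p-2}/r$. Choose
$$\phi''(x_i)=y_i^{p-2}+y_i^{-2}/r.$$
Then
$$\mathbb E\sum_i\frac{\hat g_i^2}{\phi''(x_i)}\le\sum_ig_i^2y_i^{2-p}+\pi\sum_iy_i^p\le2+4\pi.$$
Also $|\phi'(x_i)|\le y_i^{p-1}/(p-1)+1/(rc)$. Since $\|x\|_1\le d^{1/q}$,
$$\psi(x)\le\frac{\|y\|_p^p}{p-1}+\frac{\|x\|_1}{rc}\le4q+\frac dr.$$
This proves the adaptive upper bound.

**Nonadaptive quantizer.** Replace $\Lambda$ by $c^{1-p/2}I$, which maps $B_q$ into $B_2$, and take $\phi''(x_i)=y_i^{p-2}$. Then $\Psi\le4q$. Inequality (F.3) for the all-ones vector gives $\sum_iy_i^{2-p}\le2d^{2/q}$. We can therefore take
$$V=2+\frac{\pi}{2r}\,c^{p-2}\cdot2d^{2/q}=2+\frac{\pi d}r.$$

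### F.3 Lower bounds for $p\le2$

Inequality (F.1) gives $E^{\rm ad}_T\gtrsim\sqrt{d/(rT)}$. It remains to prove $E^{\rm ad}_T\gtrsim\sqrt{\kappa_q/T}$ and $E^{\rm na}_T\gtrsim\sqrt{\kappa_qd/(rT)}$.

Let $u=\min\{d,\lfloor e^q\rfloor\}\ge4$ and $k=\lfloor d/u\rfloor$. Then $\ln u\asymp\kappa_q$ and $ku\ge d/2$. Fix $k$ disjoint blocks of $u$ coordinates. Let $\mathcal X\subseteq B_p$ consist of the nonnegative vectors supported on these blocks whose sum on each block is $k^{-1/p}$.

Choose one coordinate uniformly and independently in each block. Let $\theta$ equal $-\delta$ on the chosen coordinates and $0$ elsewhere, where $\delta\le1$. The oracle returns $d^{-1/q}\operatorname{sgn}(\theta+z)\in B_q$, and $f$ is the corresponding linear function.

Suppose that the mutual information satisfies
$$I(\theta;M_{\le T}\mid\omega)\le\tfrac14k\ln u.\tag{F.4}$$
Guess each chosen coordinate by sampling in proportion to $\hat x$ on its block. By independence of the blocks and Fano's inequality, the average success probability is at most $1/4+\ln2/\ln u\le3/4$. The error is then
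$$\gtrsim k\cdot k^{-1/p}d^{-1/q}\delta=(k/d)^{1/q}\delta\ge(2u)^{-1/q}\delta\gtrsim\delta.$$

**General protocols.** The unquantized Gaussian observations carry information at most $Tk\delta^2/2$. So (F.4) holds for $\delta^2=\ln u/(2T)$.

**Nonadaptive protocols.** Fix $\omega$ and let $\bar\theta=\mathbb E\theta$. Given $\theta$, the messages are independent, with laws $P^t_\theta$. Hence the information is at most $\sum_t\mathbb E\,\chi^2(P^t_\theta\,\|\,P^t_{\bar\theta})$.

At the observation $\bar\theta+z$, the Gaussian likelihood ratio equals $1+\langle\theta-\bar\theta,z\rangle$ up to an $L^2$ error of $O(\delta^2)$. Conditioning on $M_t$ gives
$$\chi^2(P^t_\theta\,\|\,P^t_{\bar\theta})\le2\,\mathbb E_{\bar\theta}\big\langle\theta-\bar\theta,\mathbb E_{\bar\theta}[z\mid M_t]\big\rangle^2+O(\delta^4).$$
We have $\operatorname{Cov}(\theta)\preceq(\delta^2/u)I$. By Lemma 1, the information is at most $4T\delta^2r/u+O(T\delta^4)$. So (F.4) holds for $\delta^2=ku\ln u/(20rT)$ and large $T$. This completes the proof of Theorem 4. ∎

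### F.4 Proof of Corollary 1

The lower-bound terms that do not involve $r$ come from oracles with finitely many values, and their proofs do not use the budget. They therefore also hold without compression. The uncompressed error is thus of order $d^{1/2-1/p}/\sqrt T$ for $p\ge2$, and $\sqrt{\kappa_q/T}$ for $p\le2$. The row $p\le2$ follows directly from Theorem 4.

For $p\ge2$, the condition $F(p,r)\lesssim1$ forces $r\gtrsim\kappa_pd^{2/p}$. Conversely, let $r\ge3\kappa_pd^{2/p}$. Since $\kappa_pd^{2/p}\ge\ln d$, we have $2^r\ge d^2$. If $\eta\ge1/\log_2d$, then $\eta2^r\ge d$. Otherwise $d^{2/p}\ge d/2$, and so $r\ge d$. In both cases $F(p,r)\le3$. ∎
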